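\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Practical Sharpness-Aware Minimization\\ Need Not Minimize Anything}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a manifold of interpolating minima, Sharpness-Aware Minimization (SAM) is known to decrease the trace of the Hessian when the batch size is $1$, and its top eigenvalue when the batch contains all $n$ samples. This suggests that the batch sizes used in practice decrease some intermediate notion of sharpness. We prove that no such notion exists in general. We first derive a limit law for SAM at every batch size, which contains a force generated by Lie brackets of per-sample gradients. We then show that this force can be arbitrary. Given any vector field and any sharpness profile, chosen independently, there is a smooth least-squares loss with that profile on which SAM follows that field to any prescribed accuracy. One loss works for all batch sizes $2\le m\le n-2$, all small perturbation sizes, and all step sizes up to a constant fraction of the stability threshold. Thus SAM can cycle, or travel to the \emph{sharpest} global minimum. On a fully connected tanh network it can multiply every nonzero Hessian eigenvalue of every mini-batch by an arbitrarily large factor. Finally, deterministic SAM with a fixed perturbation size can simulate every scalar autonomous differential equation, of any order, on a smooth \emph{convex} loss. Its iterates need not converge even with vanishing step sizes.
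\end{abstract}

\section{Introduction}

SAM \cite{foret} moves a distance $\rho$ along the normalized gradient and descends using the gradient found there. It was designed to find flat minima, and its success is usually explained by saying that it does.

Si and Yun \cite{siyun} showed that the version used in practice, with normalization and constant $\rho$, can fail to minimize the loss. They explained these failures by viewing SAM as gradient descent on a \emph{virtual loss}, noting that such a function is guaranteed to exist only in one dimension. A basic question therefore remains: \emph{what does practical SAM minimize?}

Wen, Ma and Li \cite{wen} answered it at the two extreme batch sizes. For small $\rho$ and step size $\eta$, SAM approaches a manifold of minima and then moves along it on a time scale of $1/(\eta\rho^2)$ steps. With batch size $1$ this motion is the gradient flow of the Hessian trace. With the full batch, under an eigengap and a nondegeneracy condition, it is the gradient flow of the top eigenvalue. Both proofs use the alignment of the perturbation with a top eigenvector, which, as those authors point out, need not hold for mini-batches.

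We treat mini-batches in the same regime, and find that the conclusion fails together with the alignment. The sharpness of the minima places no restriction on the direction in which SAM moves among them.

\begin{table}[h]
\centering\small
\caption{Motion of SAM along a set of global minima.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Batch size & Regime & Motion & Reference\\
\midrule
$1$ & $\rho,\eta\to0$ & gradient flow of the trace & \cite{wen}\\
$n$ & $\rho,\eta\to0$, eigengap & gradient flow of $\lambda_{\max}$ & \cite{wen}\\
full batch & fixed $\rho$, convex loss & any scalar ODE can occur & Theorem~\ref{thm:det}\\
any $m$ & $\rho\to0$ & sharpness force $+$ bracket force & Theorem~\ref{thm:limit}\\
$2\le m\le n-2$ & $\rho\to0$ & any vector field can be approximated & Theorem~\ref{thm:univ}\\
$2\le m\le n-2$ & $\rho\to0$, tanh network & all nonzero eigenvalues can grow & Theorem~\ref{thm:net}\\
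\bottomrule
\end{tabular}
\end{table}

\subsection{Summary of Our Contributions}
Table~\ref{tab} lists the results. The main one is Theorem~\ref{thm:univ}.
\begin{itemize}
\item For deterministic SAM with any fixed $\rho$, we realize arbitrary scalar differential equations on smooth convex losses. The loss can converge to its minimum while the iterates circulate forever.
\item For mini-batch SAM on any smooth interpolating least-squares model, we prove that all limits as $\rho\to0$ solve a differential inclusion. This needs neither an eigengap nor a vanishing step size.
\item For $2\le m\le n-2$, we prove that the inclusion can approximate any vector field, whatever the sharpness profile. Hence mini-batch SAM has no implicit regularizer in general. The resulting growth of sharpness survives perturbations of the model and occurs in neural networks with all weights trained.
\end{itemize}

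\subsection{Related Works: Implicit Bias and Non-Convergence of SAM}
The closest work is \cite{wen}. Bartlett et al.\ \cite{bartlett} independently proved full-batch alignment for quadratics. For mini-batches, Compagnoni et al.\ \cite{sde} and Luo et al.\ \cite{luo} derive stochastic differential equations whose drift is the negative gradient of a regularized loss. Those approximations concern $O(1/\eta)$ steps, during which the motion studied here is only $O(\rho^2)$. Linear stability arguments \cite{deng} bound the sharpness of stable minima, but do not describe motion among them.

Known failures of SAM include stationarity floors \cite{siyun,adly}, spurious fixed points \cite{park}, and convergence to a non-flat minimum of a convex loss \cite{schliserman}. In Theorem~\ref{thm:univ} the loss is fixed before $\rho$ is chosen, training succeeds, and SAM itself drives the sharpness up. For convex losses and diminishing step sizes, Khanh et al.\ \cite[Theorem 3.2]{khanh} prove convergence of the iterates when the minimizer is unique. We show that uniqueness cannot be dropped.

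Non-gradient motion along minima is known for SGD with specially designed noise \cite{damian,lwa}. Here the only randomness is uniform batch sampling, and the gradient noise vanishes at every minimum. Our proofs borrow sliding motion \cite{filippov}, averaging by occupation measures \cite{kurtz}, and the use of small, fast oscillations to prescribe a quadratic term \cite{nash,sussmann}.

\subsection{Notation}
Norms are Euclidean or operator norms, $\one$ is the all-ones vector, and $\succeq$ is the positive semidefinite order. The positive constants $c,C$ may change from line to line.

\section{Sharpness-Aware Minimization: Preliminaries and Intuitions}

\subsection{Deterministic and Stochastic SAM}
Deterministic SAM on a function $f$ is the iteration
\[
x_{t+1}=x_t-\eta_t\nabla f\big(x_t+\rho\,\nabla f(x_t)/\|\nabla f(x_t)\|\big).
\]
In the stochastic setting, $F_1,\dots,F_n\in C^3(\R^d)$ are the residuals of a model on $n$ samples. A batch $B$ has loss $l(x;B)=\frac12\sum_{i\in B}F_i(x)^2$; dividing by $|B|$ would only rescale $\eta$. With $B_0,B_1,\dots$ independent uniform subsets of size $m$, \emph{$m$-SAM} is
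\begin{equation}\label{eq:sam}
u_t=\frac{\nabla l(x_t;B_t)}{\|\nabla l(x_t;B_t)\|},\qquad x_{t+1}=x_t-\eta\nabla l(x_t+\rho u_t;B_t).
\end{equation}
If the gradient vanishes, $u_t$ is any unit vector in $\operatorname{span}\{\nabla F_i(x_t):i\in B_t\}$. Generically this convention is never used (Appendix~\ref{app:lemmas}).

\subsection{The Manifold of Minima}
Let $\Gamma$ be the set of points $q$ where all $F_i$ vanish and the gradients $a_i=\nabla F_i(q)$ are linearly independent. It is a manifold of global minima with normal space $\operatorname{span}\{a_i\}$. We write $P$ for the projector onto its tangent space and $\pi$ for the nearest-point map onto $\Gamma$. At $q\in\Gamma$, set
\[
K(q)=(\ip{a_i}{a_j})_{i,j},\qquad H_B=\nabla^2l(q;B)=\sum_{i\in B}a_ia_i^\top .
\]
The nonzero eigenvalues of $H_B$ are those of the principal submatrix of $K$ indexed by $B$. Thus $K$ determines the trace, the top eigenvalue, their averages over batches, and every other spectral measure of sharpness.

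\subsection{Fast Oscillation and Slow Drift}
SAM oscillates at a distance of order $\eta\rho$ from $\Gamma$. If $x=q+\eta\rho\zeta$ with $\zeta$ normal, then the perturbed point is $q+\rho v$ with $v=u+\eta\zeta$. To leading order, one step replaces $\zeta$ by $\zeta-H_Bv$ and moves $q$ by $\eta\rho^2\,b(q,B,v)$, where
\[
b(q,B,v)=-\sum_{i\in B}\ip{a_i}{v}\,P\nabla^2F_i(q)\,v .
\]
The slow variable $q$ therefore feels an average of $b$ over the fast oscillation.

\begin{definition}[Stationary State and Drift Set]\label{def:state}
Fix $m$, $\eta\ge0$, and linearly independent $a_1,\dots,a_n$. A \emph{stationary state} is a random triple $(\zeta,B,u)$ such that:
\begin{enumerate}
\item $\zeta\in\operatorname{span}\{a_i\}$, $\E\|\zeta\|^2<\infty$, and $B$ is a uniform $m$-subset independent of $\zeta$;
\item $u$ is a unit vector in the range of $H_B$, and $H_B\zeta=\|H_B\zeta\|u$;
\item with $v=u+\eta\zeta$, the vector $\zeta'=\zeta-H_Bv$ has the same law as $\zeta$.
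\end{enumerate}
The \emph{drift set} $\cD_{m,\eta}(q)$ consists of the vectors $\E\,b(q,B,v)$ over all stationary states at $q$.
\end{definition}

The vector $b$ lowers $\ip{v}{H_Bv}$ with $v$ held fixed. If $v$ is an eigenvector, this lowers an eigenvalue. Otherwise it can also be achieved by \emph{rotating} $H_B$. The fast oscillation then rotates along with $H_B$, the gain is lost, and the push continues. Our main construction exploits this effect.

\section{Dynamics Under Deterministic Settings}

We begin with smooth convex losses and a fixed $\rho$. A scalar equation $y^{(k)}=\varphi(y,\dots,y^{(k-1)})$ is equivalent to $\dot s=V(s)$, where $V(s)=(s_2,\dots,s_k,\varphi(s))$.

\begin{theorem}\label{thm:det}
Let $\varphi:\R^k\to\R$ be locally Lipschitz and let $\rho,\beta,R>0$. There exist a convex $\beta$-smooth $f$ on $\R^k\times\R$ with bounded level sets, an invertible matrix $A$, and $\lambda>0$ with the following properties. The minimizers of $f$ are the points $(p,0)$ with $\|Ap\|\le R$. For all $T,\eps>0$ there is $\eta_0>0$ such that, for any step sizes $0<\eta_t\le\eta_0$ and almost every $(p_0,z_0)$ with $|z_0|\le\eta_0$, the SAM iterates $x_t=(p_t,z_t)$ satisfy
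\[
\|Ap_t-s(\tau_t)\|\le\eps,\qquad |z_t|\le\eta_0\qquad\text{whenever }\ \tau_t:=\lambda\sum_{i<t}\eta_i\le T,
\]
provided that the solution of $\dot s=V(s)$, $s(0)=Ap_0$, satisfies $\|s\|\le R-\eps$ on $[0,T]$.
\end{theorem}

\begin{corollary}\label{cor:det}
For all $\rho,\beta>0$ there exist a convex $\beta$-smooth $f$ on $\R^3$ with bounded level sets, a nonempty open set of initial points, and $\eta_0>0$ such that the following holds. If $0<\eta_t\le\eta_0$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then from almost every point of that set, $f(x_t)\to\min f$ but $x_t$ does not converge.
\end{corollary}

The proofs are in Appendix~\ref{app:det}. The perturbed point switches between the two sides of a valley, so SAM follows a mixture of two gradients. The mixing weights are set by the steepness of the two walls, which can be prescribed as a function of $p$ without losing convexity. They then act as an arbitrary feedback control.

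These losses depend on $\rho$, so there is no conflict with \cite{wen}. With mini-batches, a single loss will work for all small $\rho$.

\section{Dynamics Under Stochastic Settings}

\subsection{The Limit Law at Every Batch Size}
Let $U\subset\Gamma$ be relatively open with compact closure in $\Gamma$, and let $\beta\ge\sup_U\lambda_{\max}(K)$. Define $X^\rho(\tau)=x_{\lfloor\tau/(\eta\rho^2)\rfloor}$. We freeze this path once $\pi(x_t)\notin U$ or $\|x_t-\pi(x_t)\|>\gamma$, where $\gamma>0$ is a sufficiently small constant.

\begin{theorem}\label{thm:limit}
Fix $1\le m\le n$ and $T>0$. Consider a sequence of runs of $m$-SAM with $\rho\to0$, $x_0\to q_0\in U$, $0<\eta\le\frac1{2\beta}$ and $\eta\to\eta_*\ge0$. Every subsequence has a further subsequence along which $X^\rho$ converges in law, uniformly on $[0,T]$. Almost surely, the limit $X$ is an absolutely continuous path in $\Gamma$ starting at $q_0$, and
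\[
\dot X(\tau)\in\cD_{m,\eta_*}(X(\tau))
\]
for almost every $\tau$ before $X$ leaves $U$.
\end{theorem}

The proof is in Appendix~\ref{app:limit}. To interpret the drift, expand $v=\sum_jv^ja_j$ and set $W_{ij}=\E[1_{\{i\in B\}}\ip{a_i}{v}v^j]$. The possible matrices $W$ depend only on $K$, $m$ and $\eta$, and
\begin{equation}\label{eq:split}
\E\,b=\underbrace{-\tfrac12\sum_{i,j}W_{ij}\,P\nabla K_{ij}}_{\text{sharpness force}}\ \ \underbrace{-\ \tfrac12\sum_{i,j}W_{ij}\,P\big(\nabla^2F_i\nabla F_j-\nabla^2F_j\nabla F_i\big)}_{\text{bracket force}} .
\end{equation}
For $m=1$ and $\eta_*=0$ we have $v=\pm a_i/\|a_i\|$ when $B=\{i\}$, so $W=\mathrm{Id}/n$. The drift is then $-\frac1{2n}P\nabla\operatorname{tr}K$, which is the flow found in \cite{wen}. The second term in \eqref{eq:split} involves only the skew part of $W$, and it can act even when $K$ is constant.

\subsection{Arbitrary Dynamics at Intermediate Batch Sizes}
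Define
\[
\theta_m=\frac{2m(m-1)(n-m)}{(m+3)\,n(n-1)(n-2)} .
\]
Among $1\le m\le n$, this number vanishes exactly at the two batch sizes treated in \cite{wen}.

\begin{theorem}\label{thm:univ}
Let $n\ge4$, $k\ge1$ and $\eps>0$. Let $V:\R^k\to\R^k$ and $\Phi:\R^k\to(0,\infty)$ be smooth, with $V$, $DV$, $\Phi$, $1/\Phi$ and $\nabla\Phi$ bounded. There exist $n$ smooth residuals on $\R^k\times\R^n$ and a matrix $K_0\succ0$ such that the following hold, with $\beta=\sup_\Gamma\lambda_{\max}(K)$.
\begin{enumerate}
\item The set of global minima is $\Gamma=\R^k\times\{0\}$, and $K(p,0)=\Phi(p)K_0$.
\item For all $2\le m\le n-2$, $0\le\eta\le\frac1{4\beta}$ and $p\in\R^k$, every element of $\cD_{m,\eta}(p,0)$ is within $\eps\theta_m$ of $(\theta_mV(p),0)$.
\item Let $\dot p=V(p)$, $T>0$ and $2\le m\le n-2$. As $\rho\to0$ and $x_0\to(p(0),0)$, with probability tending to $1$ uniformly in $0<\eta\le\frac1{4\beta}$,
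\[
\big\|x_t-\big(p(\theta_m\eta\rho^2t),0\big)\big\|\le2\eps Te^{T\sup\|DV\|}\qquad\text{for all }t\le T/(\theta_m\eta\rho^2).
\]
\end{enumerate}
\end{theorem}

We outline the proof, which occupies Appendices~\ref{app:torque}--\ref{app:univ}. One sample has a much larger gradient than the others and forces an oscillation along that gradient. The other samples feel this oscillation in their residuals. On batches that miss the large sample, it locks $u$ onto a direction that is typically not an eigenvector of $H_B$. We prove this for every stationary state, so no ergodicity assumption is needed. We then let the small gradients rotate about the large one as $p$ varies. The rotation leaves $K$ unchanged, and can be chosen to produce any bracket force.

\begin{corollary}\label{cor:univ}
For every $n\ge4$, each of the following occurs for some smooth least-squares loss, simultaneously for all $2\le m\le n-2$ and $0\le\eta\le\frac1{4\beta}$.
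\begin{enumerate}
\item[(a)] \emph{No implicit regularizer.} Every solution of $\dot X\in\cD_{m,\eta}(X)$ that starts in a certain compact annulus winds around it forever. No such solution is a gradient flow line of a $C^1$ function on $\Gamma$.
\item[(b)] \emph{Sharpness maximization.} For prescribed $R>0$ and $0<\eps<\frac12$, we have $\Gamma\cong\R$ and $K=(1+Re^{-p^2})K_0$. Every solution enters and stays in the neighborhood $|p|\le2\eps$ of the sharpest minimum.
\end{enumerate}
\end{corollary}

On the loss in (b), the flow for batch size $1$ moves \emph{away} from $p=0$. Changing the batch size from $1$ to $2$ reverses the implicit bias.

\subsection{Neural Networks}
The growth of sharpness is stable under perturbation, which lets us transfer it to a standard architecture.

\begin{theorem}\label{thm:net}
Let $n\ge4$ and $R>1$, and fix any $n$ real labels. There exist $n$ inputs, a fully connected tanh network with two hidden layers, a global minimum $q_0\in\Gamma$ of its square loss, and constants $\eta_0,T_m>0$ such that the following holds. Train all weights and biases by $m$-SAM with $2\le m\le n-2$ and $0<\eta\le\eta_0$, and let $t=\lfloor T_m/(\eta\rho^2)\rfloor$. As $\rho\to0$ and $x_0\to q_0$, the distance from $x_t$ to $\Gamma$ tends to $0$ in probability, and
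\[
\PP\big(K(\pi(x_t))\succeq R\,K(q_0)\big)\to1 .
\]
\end{theorem}

On this event every nonzero Hessian eigenvalue, of the full loss and of each mini-batch, has grown by a factor of at least $R$. The proof is in Appendix~\ref{app:net}.

\section{Conclusions}
The gradient flows that describe SAM at batch sizes $1$ and $n$ have no general counterpart for $2\le m\le n-2$. A proof that mini-batch SAM finds flat minima must therefore use properties of the model or the data that control the bracket force in \eqref{eq:split}.

Our examples are worst-case constructions with very unequal gradient norms. They do not measure the bracket force on natural data, and we do not quantify how small $\rho$ must be. The case $m=n-1$, random reshuffling, and momentum remain open.

\appendix

\section{Proofs for Deterministic SAM}\label{app:det}

\subsection{Simulation on Convex Functions (Proof of Theorem~\ref{thm:det})}
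We use the following extension theorem \cite{azagra}. Let values $g$ and vectors $G$ be given on a subset of Euclidean space. Suppose that for some $C>0$ and all $x,y$ in that subset,
\begin{equation}\label{eq:ext}
g(x)-g(y)-\ip{G(y)}{x-y}\ge\|G(x)-G(y)\|^2/C .
\end{equation}
Then $g$ extends to a convex function on the whole space whose gradient is Lipschitz and extends $G$.

\paragraph{Step 1: the equation as a feedback law.}
Let $D=\operatorname{diag}(1,\dots,k)$. The vectors $(-D)^j\one$, $0\le j<k$, form a Vandermonde basis. Choose a row vector $r$ with $r(-D)^j\one=0$ for $j<k-1$ and $r(-D)^{k-1}\one=1$. Let $A$ have rows $r(-D)^j$, $0\le j<k$. Its product with the basis matrix is anti-triangular with ones on the anti-diagonal, so $A$ is invertible. With $\nu(p)=\varphi(Ap)-r(-D)^kp$,
\[
A\big(-Dp+\nu(p)\one\big)=V(Ap).
\]
Let $\mathcal P=\{\|Ap\|\le R\}$ and $M>2\max_{\mathcal P}|\nu|$. On $\mathcal P$ define
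\[
w_\pm=\tfrac12(1\mp\nu/M),\qquad E_\pm=\tfrac12p^\top Dp\pm M\ip{\one}{p}+C_0,\qquad N_\pm=C_1/w_\pm .
\]
Then $w_\pm\in[\frac14,\frac34]$ and $-w_+\nabla E_+-w_-\nabla E_-=A^{-1}V(Ap)$.

\paragraph{Step 2: the loss.}
On the slab $\mathcal P\times[-\rho/4,\rho/4]$ set $g=0$ and $G=0$. On the slices $\mathcal P\times\{\pm\rho\}$ set $g=E_\pm$ and $G=(\nabla E_\pm,\pm(N_\pm-\rho))$. Choose $C_0$ so that $E_\pm\ge1$.

We check \eqref{eq:ext}. Within the slab it is trivial. Within one slice the left side is at least $\frac12\|x-y\|^2$, and $G$ is Lipschitz. If $y$ is in the slab and $x$ is in a slice, the left side is at least $1$. If $y$ is in a slice and $x$ is in another piece, it is at least $\frac34\rho(C_1-\rho)-C$ with $C$ independent of $C_1$, which exceeds $1$ for large $C_1$. Since $G$ is bounded, \eqref{eq:ext} follows.

The extension $g$ is nonnegative, since it is convex and vanishes with its gradient on the slab. Put
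\[
f(p,z)=\lambda\big(g(p,z)+\tfrac12z^2+\tfrac12\operatorname{dist}(p,\mathcal P)^2\big),
\]
with $\lambda$ so small that $f$ is $\beta$-smooth and $\lambda N_\pm\le\frac12$. Its level sets are bounded and its set of minimizers is $\mathcal P\times\{0\}$.

\paragraph{Step 3: the dynamics.}
On the slab, $\nabla f=(0,\lambda z)$. If $z_t\ne0$ has sign $\pm$, the perturbed point is $(p_t,z_t\pm\rho)$, and
\[
x_{t+1}=x_t-\lambda\eta_t\big[(\nabla E_\pm(p_t),\pm N_\pm(p_t))+O(|z_t|)\big].
\]
For $\eta_t\beta<1$ the two maps $x\mapsto x-\eta_t\nabla f(x\pm(0,\rho))$ are bi-Lipschitz, so preimages of null sets are null. Hence, for almost every $x_0$, we have $z_t\ne0$ as long as the iterates stay in the slab. For small $\eta_0$,
\begin{equation}\label{eq:z}
|z_{t+1}|\le\max\{|z_t|-c\eta_t,\ \eta_t\}\le\eta_0 .
\end{equation}
Define $\tilde p=p-z\,(\nabla E_+-\nabla E_-)/(N_++N_-)$. Since $N_\mp/(N_++N_-)=w_\pm$, both signs give the same increment:
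\begin{equation}\label{eq:euler}
\tilde p_{t+1}-\tilde p_t=\lambda\eta_t\big[A^{-1}V(Ap_t)+O(|z_t|+|z_{t+1}|)\big].
\end{equation}
Also $\tilde p_t-p_t=O(\eta_0)$. The discrete Gronwall inequality gives $\|Ap_t-s(\tau_t)\|\le C_T\eta_0$ while $\tau_t\le T$ and the iterates are in the slab. Each step has length $O(\eta_0)$, so for small $\eta_0$ this bound also prevents an exit. \qed

\subsection{Non-Convergence of the Iterates (Proof of Corollary~\ref{cor:det})}
Take $k=2$, $R=2$, $\eps=\frac14$ and $\varphi(s)=-s_1+(1-\|s\|^2)s_2$. The only equilibrium is $0$, and
\[
\tfrac{d}{d\tau}\|s\|^2=2s_2^2(1-\|s\|^2).
\]
On $\mathcal A=\{\frac12\le\|s\|\le\frac32\}$, the distance to the unit circle is nonincreasing. It tends to $0$ by LaSalle's principle, uniformly by Dini's theorem. Choose $T$ so that it is at most $\frac14$ from time $T-1$ on, and take $\lambda\eta_0\le1$.

If $Ap_0\in\mathcal A$ and $|z_0|\le\eta_0$, Theorem~\ref{thm:det} shows that the same two conditions hold at the last index with $\tau_t\le T$. Repeating the argument, $\frac14\le\|Ap_t\|\le\frac74$ for all $t$. By \eqref{eq:z}, $z_t\to0$, so $f(x_t)=\lambda z_t^2/2\to0$. If $Ap_t$ had a limit $s_\infty$, then $V(s_\infty)\ne0$, and summing \eqref{eq:euler} would make $\tilde p_t$ unbounded. \qed

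\section{Proofs for the Limit Law of Stochastic SAM}

\subsection{Important Lemmas}\label{app:lemmas}
We first justify the remark after \eqref{eq:sam}, following \cite{wen}. Near $\Gamma$, batch gradients vanish only on a null set. Elsewhere the update has Jacobian $\mathrm{Id}-\eta D_B(x)$, which for each $x$ is singular for at most $d$ values of $\eta$. So, given $\rho$, for all but countably many $\eta$ it is singular only on a null set, and preimages of null sets are null. For such $\eta$ and almost every $x_0$, no batch gradient vanishes while the iterates are near $\Gamma$.

\begin{lemma}\label{lem:lyap}
Let $(a_i)$ range over a compact set of linearly independent families, and let $0\le\eta\lambda_{\max}(K)\le\frac12$. There are $\eps_0,R_0,c,C>0$ such that the following holds. Suppose that $\zeta\in\operatorname{span}\{a_i\}$, and that for every batch $B$ a unit vector $u$ and a vector $\zeta'$ satisfy, with $v=u+\eta\zeta$,
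\[
\ip{u}{H_B\zeta}\ge\|H_B\zeta\|-\eps_0\|\zeta\|,\qquad\|\zeta'\|\le\|\zeta-H_Bv\|+\eps_0(1+\eta\|\zeta\|).
\]
Then, averaging over $B$,
\begin{align}
\E\|\zeta'\|&\le\|\zeta\|-c(1+\eta\|\zeta\|)\qquad\text{if }\|\zeta\|\ge R_0,\label{eq:l1}\\
\E\|\zeta'\|^4&\le\|\zeta\|^4-c\|\zeta\|^3+C.\label{eq:l4}
\end{align}
\end{lemma}
\begin{proof}
Expanding the square and using $\eta\|H_B\|\le\frac12$ gives
\begin{equation}\label{eq:square}
\|\zeta-H_Bv\|^2\le\|\zeta\|^2-\|H_B\zeta\|-\eta\ip{\zeta}{H_B\zeta}+\|H_B\|^2+2\eps_0\|\zeta\| .
\end{equation}
Some $i$ satisfies $\ip{a_i}{\zeta}^2\ge c\|\zeta\|^2$. When $i\in B$, we have $\|H_B\zeta\|+\eta\ip{\zeta}{H_B\zeta}\ge c\|\zeta\|(1+\eta\|\zeta\|)$. Let $\|\zeta\|\ge R_0\ge1$ and $\kappa=(1+\eta\|\zeta\|)/\|\zeta\|\le C$. Taking square roots, for any sufficiently small $c_1>0$,
\[
\|\zeta'\|\le\|\zeta\|(1+\kappa Y),\qquad Y=2\eps_0+C/R_0-c_11_{\{i\in B\}} .
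\]
Choose $\eps_0,R_0$ with $2\eps_0+C/R_0\le c_1/(2n)$. Then $\E Y\le-c_1/(2n)$ and $|Y|\le c_1$, which gives \eqref{eq:l1}. For small $c_1$, the bound $(1+\kappa Y)^4\le1+4\kappa Y+C\kappa c_1^2$ gives \eqref{eq:l4}. If $\|\zeta\|\le R_0$, then $\|\zeta'\|\le C$ and \eqref{eq:l4} is immediate.
\end{proof}

\begin{lemma}\label{lem:closed}
Consider sequences of data $(a_i,\nabla^2F_i)_{i\le n}$ and $\eta$, with $\eta\lambda_{\max}(K)\le\frac12$, that converge to data with linearly independent $a_i$. Any sequence of elements of the corresponding drift sets has a subsequence converging to an element of the limiting drift set.
\end{lemma}
\begin{proof}
A stationary state satisfies \eqref{eq:l4} conditionally on $\zeta$. By stationarity and Jensen's inequality, for every $R$,
\[
\E\big[\min\{\|\zeta\|^4,R\}-\min\{\|\zeta\|^4-c\|\zeta\|^3+C,R\}\big]\le0 .
\]
The integrand is at least $-C$, so Fatou's lemma gives $\E\|\zeta\|^3\le C/c$. The states are therefore tight and $b$ is uniformly integrable. All conditions of Definition~\ref{def:state} pass to weak limits.
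\end{proof}

\begin{lemma}\label{lem:step}
Let $q=\pi(x)\in U$, $z=x-q$, $\zeta=z/(\eta\rho)$, and let $e=\rho+\|z\|=\rho(1+\eta\|\zeta\|)$ be small. One step of $m$-SAM, marked by primes, satisfies
\begin{gather*}
H_B\zeta=\|H_B\zeta\|u+O(\|z\|\|\zeta\|),\qquad \zeta'=\zeta-H_Bv+O\big(e(1+\eta\|\zeta\|)\big),\\
q'=q+\eta\rho^2\,b(q,B,v)+O(\eta e^3),
\end{gather*}
uniformly over $q\in U$ and $0<\eta\le\frac1{2\beta}$.
\end{lemma}
\begin{proof}
The first claim follows from $\nabla l(x;B)=H_Bz+O(\|z\|^2)$. At the perturbed point $y=q+\rho v$,
\[
F_i(y)=\rho\ip{a_i}{v}+O(e^2),\qquad\nabla F_i(y)=a_i+\rho\nabla^2F_i(q)v+O(e^2).
\]
Since $Pa_i=0$, the step $\Delta=x'-x$ satisfies
\[
\Delta=-\eta\rho H_Bv+O(\eta e^2),\qquad P\Delta=\eta\rho^2b+O(\eta e^3)=O(\eta e^2).
\]
The point $x'-P\Delta$ differs from $q$ by a normal vector of length $O(e)$, so $\pi$ maps it to $q$. As $\pi$ is $C^2$ and $D\pi(q)=P$, we get $q'=q+P\Delta+O(e\|P\Delta\|)$. Finally, $z'=z+\Delta-(q'-q)$.
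\end{proof}

\subsection{Averaging (Proof of Theorem~\ref{thm:limit})}\label{app:limit}
Put $h=\eta\rho^2$, and let $t_*$ be the freezing time. Before $t_*$, Lemma~\ref{lem:step} verifies the hypotheses of Lemma~\ref{lem:lyap} when $\gamma$ and $\rho$ are small.

\paragraph{Step 1: the initial phase.}
Let $t_1$ be the first time that $\|\zeta_t\|\le R_0$ or $t=t_*$. Summing \eqref{eq:l1} gives $\E\sum_{t<t_1}(1+\eta\|\zeta_t\|)\le C\|\zeta_0\|$. The expected distance travelled before $t_1$ is thus at most $C\|z_0\|$, and $h\E t_1\le C\rho\|z_0\|$. Both tend to $0$. We may discard these steps and assume $\|\zeta_0\|\le R_0$.

\paragraph{Step 2: tightness.}
Let $\bar t=\min\{t_*,\lceil T/h\rceil\}$. Summing \eqref{eq:l4} gives
\begin{equation}\label{eq:third}
\E\sum_{t<\bar t}h\|\zeta_t\|^3\le C .
\end{equation}
Hence $\E\sum_{t<\bar t}\|z_t\|^3\le C\eta^2\rho$, and $\max_{t\le\bar t}\|z_t\|\to0$ in probability. The errors $O(\eta e^3)$ in Lemma~\ref{lem:step} have total expectation $O(\rho)$. So, uniformly in $\tau$ and in probability,
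\begin{equation}\label{eq:sum}
X^\rho(\tau)=q_0+\sum_{t<\min\{\lfloor\tau/h\rfloor,\bar t\}}h\,b_t+o(1),\qquad b_t=b(\pi(x_t),B_t,v_t).
\end{equation}
Since $\|b_t\|\le C(1+\|\zeta_t\|^2)$, we have $\E\sum_{t<\bar t}h\|b_t\|^{3/2}\le C$. By H\"older's inequality, the linear interpolations of the sums have $\frac13$-H\"older norms bounded in probability. They are therefore tight.

\paragraph{Step 3: identification of the limit.}
Let $M^\rho=\sum_{t<\bar t}h\,\delta_{(th,\zeta_t,B_t,u_t)}$. These random measures are tight by \eqref{eq:third}. For $\phi\in C_c^1(\R\times\R^d)$ and each batch $B$, we have, in probability,
\begin{gather}
\sum_{t<\bar t}h\big[\phi(th,\zeta_t-H_{B_t}v_t)-\phi(th,\zeta_t)\big]\to0,\label{eq:inv}\\
\sum_{t<\bar t}h\,\phi(th,\zeta_t)\Big(1_{\{B_t=B\}}-\tbinom nm^{-1}\Big)\to0.\label{eq:ind}
\end{gather}
Indeed, the first sum telescopes up to an expected error $O(h+\rho)$, by Lemma~\ref{lem:step} and \eqref{eq:third}. The second is a martingale with variance $O(h)$.

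Pass to a subsequence along which $(X^\rho,M^\rho,h\bar t,\int\|\zeta\|^3dM^\rho)$ converges in law, and use Skorokhod's representation to make the convergence almost sure. Call the first three limits $X$, $M$ and $\tau_*$. If $\tau_*<T$, then $X(\tau_*)\notin U$. The time marginal of $M$ is Lebesgue measure on $[0,\tau_*]$, so $M=d\tau\,M_\tau$ for probability measures $M_\tau$.

Apply \eqref{eq:inv} and \eqref{eq:ind} to a countable dense family of test functions. They show that, for almost every $\tau$, $M_\tau$ has the invariance and independence required in Definition~\ref{def:state} at $(X(\tau),\eta_*)$. The pointwise constraints in that definition hold up to $o(1)$ on bounded sets of $\zeta$ by Lemma~\ref{lem:step}, so they hold on the support of $M$. The third moments are almost surely bounded along the sequence. Thus $M_\tau$ is a stationary state, and we may pass to the limit in \eqref{eq:sum}:
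\[
X(\tau)=q_0+\int_0^{\min\{\tau,\tau_*\}}\!\!\int b\big(X(s),B,u+\eta_*\zeta\big)\,dM_s\,ds .
\]
This proves the theorem. \qed

\section{Proofs for Intermediate Batch Sizes}

In this appendix, $2\le m\le n-2$. We index the samples and the coordinates of $\R^n$ by $0,1,\dots,N$, where $N=n-1\ge3$. Given $L\ge1$ and $\delta>0$, let
\begin{equation}\label{eq:frame}
a_0=e_0,\qquad a_j=\sqrt{\delta s_j}\,(e_j+L\delta e_0)\quad(1\le j\le N),\qquad(s_1,\dots,s_N)=(2,1,\dots,1).
\end{equation}
A skew $N\times N$ matrix $\Omega$ acts on the coordinates $1,\dots,N$, with $\Omega e_0=0$. Put $\Lambda(\Omega)=\sum_{j\ge2}\Omega_{1j}$.

\subsection{Stationary States with One Dominant Sample}\label{app:torque}

\begin{lemma}\label{lem:torque}
For every $\eps>0$ there are $L\ge1$ and $\delta\in(0,1)$ such that, for all $2\le m\le n-2$ and $\eta\in[0,\frac14]$, every stationary state of \eqref{eq:frame} satisfies $\E\ip{v}{H_Bv}\le6$ and
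\[
\big|\delta^{-1}\E\ip{H_Bv}{\Omega v}-\theta_m\Lambda(\Omega)\big|\le\eps\|\Omega\|\qquad\text{for all skew }\Omega .
\]
\end{lemma}

\begin{proof}
We fix $L$ and let $\delta\to0$, so we may assume $\|H_B\|\le2$. The constants $c,C$ depend only on $n$.

Let $J=1_{\{0\in B\}}$ and $S_B=\operatorname{diag}(s_j1_{\{j\in B\}})_{1\le j\le N}$. Write $\zeta=(\alpha,\delta w)$ and $u=(u_0,u_\perp)$, and set
\[
r=w+L\alpha\one,\qquad g=S_B(u_\perp+L\delta u_0\one+\eta\delta r).
\]
Direct calculation gives
\begin{gather}
H_B\zeta=\big(J\alpha+L\delta^3\ip{\one}{S_Br},\ \delta^2S_Br\big),\qquad
H_Bv=\big(J(u_0+\eta\alpha)+L\delta^2\ip{\one}{g},\ \delta g\big),\label{eq:H}\\
\alpha'=\alpha-J(u_0+\eta\alpha)-L\delta^2\ip{\one}{g},\qquad w'=w-g .\label{eq:chain}
\end{gather}

\paragraph{Step 1: moment bounds.}
Stationarity and \eqref{eq:square}, with $\eps_0=0$, give
\[
\E\|H_B\zeta\|+\eta\E\ip{\zeta}{H_B\zeta}\le4 .
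\]
Thus $\E\ip{v}{H_Bv}\le4+2\eta^2\E\ip{\zeta}{H_B\zeta}\le6$. We have $J\alpha=\ip{H_B\zeta}{(1,-L\delta\one)}$ and $J\alpha^2\le\ip{\zeta}{H_B\zeta}$. Since $J$ is independent of $\alpha$, it follows that $\E|\alpha|+\eta\E\alpha^2\le C$.

Next, $\E\|w'\|^2=\E\|w\|^2$ gives $2\E\ip wg=\E\|g\|^2$. By \eqref{eq:H}, $S_Br$ is a nonnegative multiple of $u_\perp$, so
\[
\ip wg=\|S_Br\|\|u_\perp\|+\eta\delta\ip{r}{S_Br}+L\delta u_0\ip{S_Br}{\one}-L\alpha\ip{\one}{g}.
\]
When $J=0$, the range condition on $u$ gives $u_0=L\delta\ip{\one}{u_\perp}$, so $\|u_\perp\|\ge\frac12$. The batches with $J=0$ cover $\{1,\dots,N\}$. Also $\|g\|\le C(1+\eta\delta\|r\|)$. With $Z=\eta\delta\E\|r\|^2$, independence of $B$ and the Cauchy--Schwarz inequality yield
\[
c\,\E\|r\|+cZ\le CL\delta\,\E\|r\|+CL\big(1+\sqrt{\delta Z}\big)+C(1+\delta Z).
\]
Hence $\E\|r\|+Z$ stays bounded as $\delta\to0$, uniformly over $\eta$ and over states. In particular, $\eta\delta r$ and $\eta\delta w$ tend to $0$ in $L^2$. Therefore
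\begin{equation}\label{eq:reduce}
\delta^{-1}\E\ip{H_Bv}{\Omega v}=\E\ip{g}{\Omega(u_\perp+\eta\delta w)}=\E\ip{S_Bu_\perp}{\Omega u_\perp}+o(1)\|\Omega\| .
\end{equation}

\paragraph{Step 2: the limiting chain.}
Take any sequence of stationary states with $\delta\to0$ and $\eta\to\eta_*$. To resolve the behavior near $|\alpha|=0$ and $|\alpha|=1$, introduce
\[
\xi=\alpha/\delta^2,\qquad\chi=(1-|\alpha|)/\delta^2,
\]
as elements of the compact space $[-\infty,\infty]$. Call $(\alpha,w,\xi,\chi)$ the \emph{position}. By Step 1 and Skorokhod's representation, along a subsequence the position, the next position, $B$ and $u$ converge jointly almost surely.

We use the same letters for the limits. The two limiting positions have the same law, and $B$ is independent of the first. Along each convergent sample sequence $r$ and $g$ are bounded, and $O(\cdot)$ in Step 4 is meant in this pathwise sense. Equations \eqref{eq:H} and \eqref{eq:chain} give $w'=w-S_Bu_\perp$, together with the following rules.
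\begin{itemize}
\item If $J=0$, then $u_\perp$ is a unit vector supported in $B$, $S_Br=\|S_Br\|u_\perp$, $\alpha'=\alpha$, and $\xi'=\xi-L\ip{\one}{S_Bu_\perp}$. If $\chi=+\infty$, then $\chi'=+\infty$.
\item If $J=1$, then $\alpha'=(1-\eta_*)\alpha-u_0$. For infinite $\xi$, $u=(\operatorname{sign}\xi,0)$. For finite $\xi$, the vector $(\xi,S_Br)$ is a nonnegative multiple of $u$.
\end{itemize}
Finite $\xi$ forces $\alpha=0$ and $r=w$.

Let $\alpha_*=1/(2-\eta_*)\ge\frac12$. It is a fixed point of the $(1-\eta_*)$-Lipschitz map $a\mapsto|(1-\eta_*)a-1|$. When $J=1$, this map sends $|\alpha|$ to $|\alpha'|$ if $\alpha\ne0$, while $|\alpha'|=|u_0|$ if $\alpha=0$. In all cases,
\begin{equation}\label{eq:mono}
\big||\alpha'|-\alpha_*\big|\le\big||\alpha|-\alpha_*\big| .
\end{equation}
The two sides have the same law, so equality holds almost surely. When $J=1$, the inequality is strict if $0<|u_0|<1$ or $|\alpha|>1$. Consequently, almost surely,
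\begin{equation}\label{eq:01}
|\alpha|\le1,\qquad\text{and}\qquad|u_0|\in\{0,1\}\ \text{ when }J=1 .
\end{equation}

\paragraph{Step 3: $\xi$ is almost surely infinite.}
Given the position, every batch has positive probability. Every almost sure property of the position also holds for the next position. We use both facts repeatedly, working on the event that $\xi$ is finite.

If $\xi\ne0$ and $w_j\ne0$, a batch containing $0$ and $j$ gives $0<|u_0|<1$. Such a batch exists because $m\ge2$. So \eqref{eq:01} implies that $\xi=0$ or $w=0$.

Suppose that $w_j\ne0$, so that $\xi=0$. Take any batch that avoids $0$ and $j$; one exists because $m\le n-2$. Then $w'_j\ne0$ and $\xi'$ is finite, so $\xi'=0$. This means $\ip{\one}{S_Bu_\perp}=0$. Multiplying by $\|S_Bw\|$ gives $\sum_{i\in B}s_i^2w_i=0$. Averaging over these batches gives $\sum_{i\ne j}s_i^2w_i=0$.

Thus every nonzero term $s_j^2w_j$ equals the full sum $\sum_is_i^2w_i$. This forces $w$ to have at most one nonzero coordinate. But a batch that avoids $0$ and the support of $w$ keeps $\xi$ finite and strictly enlarges the support. This rules out support size one, and then support size zero. Hence $\PP(|\xi|<\infty)=0$.

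\paragraph{Step 4: the dominant sample flips the sign.}
Let $\sigma=\operatorname{sign}\xi$. If $J=0$, then $\sigma'=\sigma$. If $J=1$, then $u=\sigma e_0$ and $w'=w$, and we claim that $\sigma'=-\sigma$. Before the limit, on $J=1$ and for small $\delta$, both $\alpha$ and $u_0$ have sign $\sigma$, so
\begin{equation}\label{eq:flip}
-\sigma\alpha'=|u_0|-(1-\eta)|\alpha|+O(\delta^2).
\end{equation}

We first show that $\chi'=+\infty$ when $J=1$. If the limit of $|\alpha|$ lies in $(0,1]$, then the limit of $|\alpha'|$ is below $1$. If the limit of $\alpha$ is $0$, then \eqref{eq:flip} gives $\chi'\ge(1-\eta)|\xi|-O(1)\to+\infty$. Steps with $J=0$ preserve $\chi=+\infty$, so
\[
\PP(\chi<+\infty)=\PP(\chi'<+\infty)\le\PP(J=0)\,\PP(\chi<+\infty).
\]
Therefore $\chi=+\infty$ almost surely.

If the limit of $|\alpha|$ is below $1$, the claim follows directly from \eqref{eq:flip}. If it equals $1$, then $\|u_\perp\|=O(\delta^2)$ by \eqref{eq:H}, and \eqref{eq:flip} gives $-\sigma\xi'\ge\chi-O(1)\to+\infty$. The claim is proved.

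\paragraph{Step 5: the perturbation locks onto a fixed direction.}
Let $\mu=\alpha-\sigma\alpha_*$. Then $\mu'=(1-\eta_*J)\mu$ by Step 4, and equality in \eqref{eq:mono} says $|\mu'|=|\mu|$. So $\mu'=\mu$. With $\omega=w+L\mu\one$, we obtain
\[
r=\omega+L\alpha_*\sigma\one,\qquad\omega'=\omega-(1-J)S_Bu_\perp,\qquad\sigma'=(1-2J)\sigma .
\]
By Step 1 and Fatou's lemma, $\E\|\omega\|<\infty$. An integrable difference of two identically distributed variables has mean zero, as truncation shows. Applying this to $\|\omega\|^2$ and to $\sigma\omega$ gives
\[
\E\big[(1-J)\ip{S_Bu_\perp}{\omega}\big]\le2,\qquad
\tfrac{2m}{n}\,\|\E[\sigma\omega]\|=\big\|\E[(1-J)\sigma S_Bu_\perp]\big\|\le2 .
\]
When $J=0$, let $\hat u=S_B\one/\|S_B\one\|$. Since $\ip{u_\perp}{S_Br}=\|S_Br\|$, we have $\ip{u_\perp-\sigma\hat u}{S_Br}\ge0$. Substituting for $r$,
\[
\tfrac12L\alpha_*\|S_B\one\|\,\|u_\perp-\sigma\hat u\|^2\le\ip{S_Bu_\perp}{\omega}-\ip{S_B\hat u}{\sigma\omega}.
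\]
Because $B$ is independent of $\sigma\omega$, it follows that $\E[(1-J)\|u_\perp-\sigma\hat u\|^2]\le C/L$. As $u_\perp=0$ when $J=1$,
\[
\big|\E\ip{S_Bu_\perp}{\Omega u_\perp}-\E[(1-J)\ip{S_B\hat u}{\Omega\hat u}]\big|\le CL^{-1/2}\|\Omega\| .
\]

It remains to compute the second expectation. When $J=0$, skew-symmetry gives
\[
\ip{S_B\hat u}{\Omega\hat u}=\frac{\sum_{i,j\in B}s_i^2s_j\Omega_{ij}}{\sum_{i\in B}s_i^2}=\frac{2}{m+3}\sum_{j\ge2}1_{\{1,j\in B\}}\,\Omega_{1j}.
\]
Since $\PP(1,j\in B,\ 0\notin B)=\frac{m(m-1)(n-m)}{n(n-1)(n-2)}$, the expectation equals $\theta_m\Lambda(\Omega)$.

The sequence of states was arbitrary. By \eqref{eq:reduce}, the worst error over all $m$, $\eta$, states and $\|\Omega\|\le1$ has limit superior at most $CL^{-1/2}$ as $\delta\to0$. Choose $L$ large and then $\delta$ small.
\end{proof}

\subsection{Prescribing the Rotation}

\begin{lemma}\label{lem:twist}
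Let $G:\R^k\to\R^k$ be smooth with $G$ and $DG$ bounded, and let $\eps>0$. There is a smooth map $Q(p,y)$ from $\R^k\times\R^k$ to $SO(N)$, with bounded first derivatives, such that
\[
\big|\Lambda\big((\partial_{y_j}Q)Q^{-1}\big)-G_j(p)\big|\le\eps\qquad\text{for all }p,\ y,\ j .
\]
\end{lemma}
\begin{proof}
Let $\bar e=\sum_{j\ge2}e_j$, so that $\Lambda(\Omega)=e_1^\top\Omega\bar e$. As $N\ge3$, there is a unit vector $\nu\in\R^N$ orthogonal to $e_1$ and $\bar e$. The skew matrices
\[
M_1=e_1\nu^\top-\nu e_1^\top,\qquad M_2=(\nu\bar e^\top-\bar e\nu^\top)/\|\bar e\|^2
\]
satisfy $\Lambda(M_1)=\Lambda(M_2)=0$ and $\Lambda([M_1,M_2])=1$. For small $\gamma>0$, define
\[
Z_j=\gamma^j\big(M_1\cos(y_j/\gamma^{2j})+2G_j(p)M_2\sin(y_j/\gamma^{2j})\big),\qquad Q=e^{Z_k}\cdots e^{Z_1}.
\]
With $\dot Z_j=\partial_{y_j}Z_j$, we have $\|Z_j\|=O(\gamma^j)$, $\|\dot Z_j\|=O(\gamma^{-j})$ and $[Z_j,\dot Z_j]=2G_j[M_1,M_2]$. Therefore
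\[
(\partial_{y_j}e^{Z_j})e^{-Z_j}=\int_0^1e^{sZ_j}\dot Z_je^{-sZ_j}\,ds=\dot Z_j+G_j[M_1,M_2]+O(\gamma^j).
\]
The matrix $(\partial_{y_j}Q)Q^{-1}$ is the conjugate of this one by $e^{Z_k}\cdots e^{Z_{j+1}}=\mathrm{Id}+O(\gamma^{j+1})$, which changes it by $O(\gamma)$. Since $\Lambda(\dot Z_j)=0$, applying $\Lambda$ gives $G_j+O(\gamma)$.
\end{proof}

\subsection{Arbitrary Dynamics (Proof of Theorem~\ref{thm:univ} and Corollary~\ref{cor:univ})}\label{app:univ}
Take $Q$ from Lemma~\ref{lem:twist} with $G=-V/\Phi$ and accuracy $\eps_1$. Take the vectors \eqref{eq:frame} from Lemma~\ref{lem:torque} with accuracy $\eps_2$. For $0<\kappa<1$, define
\[
\mathsf O(p)=\operatorname{diag}\Big(1,\ Q\big(p,\tfrac{p}{\kappa\delta}\big)\Big),\qquad
F_i(p,z)=\sqrt{\kappa\Phi(p)}\ \ip{a_i}{\mathsf O(p)z}.
\]
All residuals vanish exactly when $z=0$. Their gradients there are $(0,\sqrt{\kappa\Phi}\,\mathsf O^\top a_i)$. This proves part 1, with $K_0=\kappa(\ip{a_i}{a_j})_{i,j}$.

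Let $(\zeta,B,u)$ be a stationary state at $(p,0)$. Then $(\mathsf O\zeta/(\kappa\Phi),B,\mathsf Ou)$ is a stationary state of \eqref{eq:frame} with step size $\eta\kappa\Phi(p)\le\eta\beta\le\frac14$. Its vector $v$ is $\tilde v=\mathsf Ov$. Let $\Omega_j=(\partial_j\mathsf O)\mathsf O^{-1}$, and let $H_B$ refer to \eqref{eq:frame}. The $j$th coordinate of $P\nabla^2F_i\,v$ is
\[
\sqrt{\kappa\Phi}\,\Big(\frac{\partial_j\Phi}{2\Phi}\ip{a_i}{\tilde v}+\ip{a_i}{\Omega_j\tilde v}\Big).
\]
Hence
\[
(\E\,b)_j=-\frac\kappa2\,\partial_j\Phi\ \E\ip{\tilde v}{H_B\tilde v}-\Phi\,\delta^{-1}\E\ip{H_B\tilde v}{\kappa\delta\,\Omega_j\tilde v}.
\]
By the chain rule, $\kappa\delta\,\Omega_j=(\partial_{y_j}Q)Q^{-1}+\kappa\delta(\partial_{p_j}Q)Q^{-1}$. Lemmas~\ref{lem:torque} and~\ref{lem:twist} now give
\[
|(\E\,b)_j-\theta_mV_j(p)|\le C\eps_1+C_Q(\eps_2+\kappa).
\]
Here $C$ depends only on $n$ and $\Phi$, and $C_Q$ depends in addition on $Q$. Choose $\eps_1$ first, which fixes $Q$, and then $\eps_2$ and $\kappa$. This proves part 2.

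For part 3, apply Theorem~\ref{thm:limit} with $U$ a sufficiently large ball. By part 2 and Gronwall's inequality, every limit satisfies $\|X(\tau/\theta_m)-(p(\tau),0)\|\le\eps Te^{T\sup\|DV\|}$ on $[0,T]$. In particular, freezing has vanishing probability. Every sequence of step sizes in $(0,\frac1{4\beta}]$ has a convergent subsequence, so the conclusion is uniform in $\eta$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:univ}]
For (a), take $k=2$, $\Phi=1$, $\eps=\frac1{10}$, and $V(p)=(-p_2,p_1)+(1-\|p\|^2)p$ on $\|p\|\le2$. The annulus $\frac12\le\|p\|\le\frac32$ is invariant, and the angular speed in it is at least $\theta_m/2$. Thus $\int_0^\infty\|\dot X\|^2=\infty$. Along a gradient flow line of a $C^1$ function in a compact set, this integral is finite.

For (b), take $k=1$, $\Phi=1+Re^{-p^2}$ and $V=-\tanh$, and note that $\tanh(2\eps)>\eps$.
\end{proof}

\subsection{Sharpness Growth in Neural Networks (Proof of Theorem~\ref{thm:net})}\label{app:net}
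Apply Theorem~\ref{thm:univ} with $k=1$, $V=1$, $\eps=\frac1{20}$, and a profile with $\Phi=1$ for $p\le0.2$ and $\Phi=4R$ for $p\ge0.7$. This gives residuals $F$ on $\R^{n+1}$, a matrix $K_0$, and a constant $\beta$.

\paragraph{Step 1: an open condition.}
Consider residuals on $\R^D$, $D\ge n+1$. Let $p$ denote the first coordinate and $e_p$ its unit vector. Call the residuals \emph{good} if they have a common zero $q_0$ with $\|q_0\|<0.1$, and every common zero $q$ with $\|q\|\le2$ satisfies
\[
\tfrac12\Phi(p)K_0\prec K(q)\prec2\Phi(p)K_0,\qquad
\cD_{m,\eta}(q)\subset\{w:\|w-\theta_me_p\|<0.1\,\theta_m\}
\]
for all $2\le m\le n-2$ and $0\le\eta\le\frac1{4\beta}$.

The residuals $F$ are good, and adding coordinates on which the residuals do not depend preserves goodness. Goodness is also open in the $C^2$ topology on the ball of radius $2$. Indeed, the zero $q_0$ persists by the implicit function theorem. A sequence of violations of the displayed conditions would converge to a violation, by compactness and Lemma~\ref{lem:closed}.

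For good residuals, Theorem~\ref{thm:limit} applies with $U=\Gamma\cap\{\|q\|<2\}$ and $\eta\le\frac1{4\beta}$. Every limit path from $q_0$ stays within $0.2$ of $\tau\theta_me_p$ for $\tau\le1/\theta_m$. With probability tending to $1$, the projected iterate at time $1/\theta_m$ therefore has $p>0.7$. There $K\succ2RK_0\succ RK(q_0)$, as required.

\paragraph{Step 2: a good network.}
Denote the labels by $y_i$, and set $w_i=5i\,e_p\in\R^{n+1}$. The closed balls of radius $2$ around the $w_i$ are disjoint, and coordinatewise $\tanh$ is a diffeomorphism onto its image. So there is a smooth $\psi^*$ with
\[
\psi^*(\tanh(x+w_i))-y_i=F_i(x)\qquad\text{for all }i\text{ and }\|x\|\le2 .
\]
Networks with one hidden tanh layer are dense in $C^2$ on compact sets \cite[Theorem 3]{hornik}. By openness, there is such a network $\psi$ for which the residuals $\tilde F_i(x)=\psi(\tanh(x+w_i))-y_i$ are good.

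Place a fully connected tanh layer of width $n+1$ before $\psi$, and use the inputs $(M,e_i)\in\R^{1+n}$. Let $\vartheta_0$ be the following parameter vector. In the first layer, the biases and the weights from the constant input are zero, and the weights from the $i$th one-hot input are $w_i$. The later layers are those of $\psi$.

Write \emph{all} parameters as $\vartheta_0+(x,x^\circ)/M$, where $x$ corresponds to the weights from the constant input. The first pre-activation on sample $i$ is then $x+w_i+O(\|x^\circ\|/M)$. As $M\to\infty$, the residuals of the network converge to $\tilde F_i(x)$ in $C^2$ on bounded sets of $(x,x^\circ)$. They are therefore good for some fixed large $M$.

This change of variables is a translation followed by a uniform dilation. It turns SAM with parameters $(\eta,\rho)$ into SAM with $(M^2\eta,M\rho)$, and multiplies $K$ by a constant. Step 1 proves the theorem with $\eta_0=1/(4\beta M^2)$ and $T_m=1/(\theta_mM^4)$. \qed

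\end{document}
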